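# On the Parallel Learnability of Distinguishable Acyclic Probabilistic Finite Automata

Claude

*Autonomous unpublished manuscript*

Ron, Singer, and Tishby learn μ-distinguishable *acyclic probabilistic finite automata* (APFAs) of depth $D$ in polynomial time, working outward from the starting state one level at a time. We ask whether a learner can instead begin in the middle, and so treat the levels in parallel, when the states are very easy to tell apart. We show that learning is P-hard for every hypothesis representation that can be evaluated. This holds even if single symbols distinguish the states and the width, the alphabet size, and $1/\mu$ are at most $D^{\varepsilon}$. Our only assumption is a worst-case one: general APFAs are hard to tell from fair coin tosses.

For statistical query algorithms no assumption is needed. With $1/\mu$ polylogarithmic in $D$, every efficient learner needs $D/\mathrm{polylog}\,D$ rounds of queries, although the source has only polylogarithmic memory. This bound is optimal up to the polylogarithmic factor.

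## 1. INTRODUCTION

Two results frame what is known about learning APFAs from their output. Kearns *et al.* [12] showed that the general problem is at least as hard as learning parity with noise. Ron, Singer, and Tishby [17] gave a polynomial-time algorithm for APFAs in which any two states differ by at least μ in the probability of some string. Their algorithm merges nodes of a prefix tree, and the merges in one level pool the strings needed to test the nodes of the next. An automaton of depth $D$ is therefore learned in $D$ successive stages.

We ask whether these stages are necessary when $D$ is much larger than $1/\mu$. There is a good reason to expect that they are not. Suppose that single symbols distinguish the states. An observer who knows the automaton can then join a string anywhere and recover the current state from a number of symbols that is $\mu^{-2}$ times a logarithm. This suggests cutting the levels into short stretches and learning all stretches at once. For fixed μ and a fixed alphabet, that plan works (Lemma 3.2).

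Our main result is that the plan fails in general. Assume that small circuits cannot tell every far-from-uniform APFA from the uniform distribution. We show that any learner for distinguishable APFAs can then be used to carry out a computation of $T$ steps on $k$ bits of memory, in essentially the learner's own parallel time. The automata involved have depth $T\cdot\mathrm{poly}(k)$, while $1/\mu$ is a *fixed* polynomial in $k$. Thus the depth of the automaton plays the role of time, and $1/\mu$ only plays the role of space.

It follows, under the assumption, that distinguishable APFAs are learnable in polylogarithmic parallel time if and only if all of P can be parallelized. Even a learner with parallel time $D^{0.99}$, times any polynomial in the width, the alphabet size, and $1/\mu$, would speed up every long computation with small memory. The assumption follows from the hardness of noisy parity at any constant noise rate, but the proof uses no structure of the hard automata. Distinguishability turns whatever hardness they have into a need for sequential time.

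We also prove an unconditional version. On our automata, a statistical query learner needs either $\mu D$ rounds or a cost exponential in $\mu^{-1/6}$. Conversely, $D$ rounds suffice at polynomial cost, and one round suffices at a cost exponential in $\mu^{-2}$ times logarithmic factors.

The construction has to reconcile two demands. Every state must expose itself with noticeable probability, so a long string contains many exposures. Yet no combination of exposures may give a foothold to a learner who has not understood the earlier levels. We meet both demands by masking each exposure with a share of a secret that is encoded in the preceding part of the string.

### 1.1. Other Related Work

State merging was extended to automata with cycles by Clark and Thollard [8] and by Palmer and Goldberg [15], and it has been adapted to data streams (see [5]). These algorithms also grow their hypotheses from the starting state. Balle, Castro, and Gavaldà [4] showed that a dependence on μ is unavoidable for a class of algorithms that includes state merging. We know of no published lower bound on the parallel time, or on the number of query rounds, for learning distinguishable automata.

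Vitter and Lin [21] proved P-hardness results for learning with restricted hypotheses. Balcázar *et al.* [3] showed that exact identification of $n$-state deterministic automata from membership and equivalence queries takes parallel time $\Theta(n/\log n)$. Our setting has random examples, constant error, and unrestricted hypotheses. Kasiviswanathan *et al.* [10] separated adaptive from non-adaptive statistical queries by masking a parity. Joseph, Mao, and Roth [9] obtained a hierarchy of rounds for locally private protocols from pointer chasing.

Lemma 3.2 is a quantitative form of the synchronization phenomenon of Travers and Crutchfield [20]. For prediction from short windows in general, see Sharan *et al.* [19].

Several of our tools are borrowed from cryptography. Keeping two keys per wire and erasing the unused keys one at a time is the method of garbled circuits [22, 13]. Passing affine functions backward through a computation appears in [2], and garbling was used to obtain sequential hardness by Bitansky *et al.* [6]. The masks are Shamir's secret shares [18]. What we add is a garbling that looks like an ordinary sample from a highly distinguishable APFA.

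### 1.2. Organization of the Paper

Sections 2 and 3 contain the definitions, the assumption, and two upper bounds. Section 4 describes the construction, and Section 5 proves the main theorem. Section 6 treats statistical queries. Consequences and open problems follow in Sections 7 and 8. Routine proofs are in the Appendix.

## 2. PRELIMINARIES

We follow the notation of [17]. An APFA $M$ over an alphabet Σ has a starting state, a final state, a deterministic transition function τ whose graph is acyclic, and next-symbol probabilities $\gamma(q,\sigma)$. A symbol $\zeta\notin\Sigma$ labels exactly the edges into the final state. We write $P^M_q(s)$ for the probability that the output from state $q$ begins with $s$, and we omit $q$ when it is the starting state.

The *depth* $D$ is the length of a longest path. The *width* $w$ is the largest number of non-final states reachable by strings of one length.

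**Definition 2.1.** $M$ is *μ-distinguishable* if for any two distinct non-final states $q,q'$ some string $s$ satisfies $|P^M_q(s)-P^M_{q'}(s)|\ge\mu$. It is *one-step μ-distinguishable* if $s$ can always be taken to be a single symbol.

Circuits are Boolean, non-uniform, and of bounded fan-in. To avoid a clash of terms, we call the depth of a circuit its *parallel time*.

A *$(k,T)$-program* consists of initial contents $b^0\in\{0,1\}^k$ for $k$ registers, and $T$ instructions of the form $b_o:=\mathrm{NAND}(b_i,b_{i'})$. The contents after $\ell$ instructions are denoted by $b^\ell$. The output is $b^T_k$.

We now state the assumption. Fix a finite set $\Gamma\subset[0,1]$. Let $\mathcal B_k$ be the set of APFAs that

- generate strings in $\{0,1\}^k$ (we drop the final ζ),
- have width at most $k$ and edge probabilities in Γ, and
- are at variation distance at least $1/2$ from the uniform distribution.

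These automata need not be distinguishable. A *tester* is a circuit that reads a sample of independent strings. It must accept with probability at least $2/3$ for every source in $\mathcal B_k$, and with probability at most $1/3$ for the uniform source.

**Definition 2.2.** For a function $t=t(k)$, *Assumption* $\mathrm H(t)$ states that for some Γ, every constant $C$, and all large $k$, there is no tester of size $k^{Ct}$. For constant $t$ we call it *Assumption* H. The *subexponential* version excludes testers of size $2^{k^{\varepsilon}}$ for some $\varepsilon>0$.

Assumption H holds if parity with some constant noise rate $\eta<1/2$ is hard for polynomial-size circuits. Indeed, a suitable constant number of noisy parity examples, padded with uniform bits, form a width-two source in $\mathcal B_k$. Telling such examples from uniform bits is as hard as finding the parity [7].

## 3. THE LEARNING MODEL

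As in the hardness result of [12], the hypothesis must be able to report the probability it gives to a string. We make no other demand on its form.

**Definition 3.1.** A *learner* for a class $\mathcal C$ is a randomized circuit that receives $m$ sample strings and a test string $x$, and outputs a number $H(x)\ge0$. For every fixed sample and fixed coins, $\sum_xH(x)\le1$. For every $M\in\mathcal C$, if the sample and $x$ are drawn independently from $M$, then

$$\Pr\,[\,H(x)\ge P^M(x)/2\,]\ge 3/4. \tag{1}$$

This is a weak requirement. If $H$ is within variation distance $1/20$ of $P^M$, the strings with $H(x)<0.6P^M(x)$ have probability at most $1/8$. Reaching that distance with probability $9/10$ therefore gives (1), with room for rounding down. By Pinsker's inequality, a small constant KL-divergence also suffices. An APFA hypothesis can be evaluated in polylogarithmic parallel time, by composing its transition maps along a balanced tree.

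Two upper bounds set the scale for what follows. Let $N=2wD(|\Sigma|+1)/\mu$. The proofs are in the Appendix, and statistical queries are defined in Section 6.1.

**Lemma 3.1.** *The μ-distinguishable APFAs have a learner of size $\mathrm{poly}(N)$ and parallel time $D\cdot\mathrm{polylog}\,N$. In the one-step case, $D$ rounds of $\mathrm{poly}(N)$ statistical queries of tolerance $1/\mathrm{poly}(N)$ suffice.*

**Lemma 3.2.** *The one-step μ-distinguishable APFAs have a learner of size $N^{O(\mu^{-2}\log(|\Sigma|+1))}$ and parallel time $(\mu^{-1}\log N)^{O(1)}$. It uses one round of statistical queries, whose number and inverse tolerance obey the same bound as the size.*

## 4. THE CONSTRUCTION

### 4.1. An Informal Description

Given a program, we build an automaton whose output has one *window* for each time step. A window has two *slots* for each register, one for each possible value. The slot of the true value is *active* and encodes a random polynomial under a secret key. The other slot holds uniform bits. The automaton decodes the active slots as it writes them and adds up the polynomials. The sum is the *pad* for the next window.

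Occasionally the automaton emits a *probe*, which shows one bit of its working memory plus one value of the pad. Probes make the states distinguishable. The pad has degree less than $t$, so $t$ probes at different points look random to anyone who cannot decode the previous window. The automaton stops if a window receives $t$ probes. This is so rare that strings survive for about $k^{t}$ windows, while $1/\mu$ remains a fixed polynomial in $k$.

Writing down this automaton requires running the program. We shall see that imitating its output does not.

### 4.2. A Formal Description of the Automaton

Throughout, $k$ is large, $2\le t\le\sqrt k$, and $1\le T<k^{t-1}$. In particular $k^{O(t)}=2^{o(k)}$. Terms $o(1)$ tend to zero with $k$, uniformly over programs and keys.

*Cells.* A *cell* consists of $k$ *rows* of $k$ bits each. Every row has its own *key*, which is a member of $\mathcal B_k$. Let $E_0$ be the uniform distribution on the cell. Under $E_1$ the rows are generated independently by their keys. To *encode* a bit $u$ is to draw from $E_u$.

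**Lemma 4.1.** *We have $\sum_z\min(E_0(z),E_1(z))\le2e^{-k/8}$. The mixture $(E_0+E_1)/2$ is generated by an APFA of width at most $k^c$, where $c=2|\Gamma|+2$. Its state after the last bit determines whether $E_1(z)>E_0(z)$.*

The proof is in the Appendix. We call this APFA the *cell automaton*. We *decode* $z$ as 1 if $E_1(z)>E_0(z)$, and as 0 otherwise. An encoded bit is decoded wrongly with probability at most $2e^{-k/8}$.

*Slots and windows.* Let $F$ be the smallest field of characteristic two with at least $t^2$ elements. Fix disjoint sets $X_1,\dots,X_t\subset F$ of size $t$. Identify the polynomials over $F$ of degree less than $t$, additively, with strings of $r=t\log_2|F|\ge4$ bits. From now on, "polynomial" means one of these.

A *slot* consists of $r$ cells, so it can encode a polynomial. For $0\le\ell\le T$, window $\ell$ consists of the slots $(\ell,h,v)$ with $1\le h\le k$ and $v\in\{0,1\}$, in lexicographic order. It has $L=2rk^3$ positions. Slot $(\ell,h,v)$ is *active* if $v=b^\ell_h$.

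*States.* Fix a program and keys for all rows. The automaton $M$ has an *exit state*, which emits ζ. Its other non-final states are the reachable triples $(j,f,\omega)$, where:

- $j<t$ counts the probes made so far in the current window.
- $f$ is a polynomial, the current pad.
- $\omega$ is the *work string*, of a fixed length $K=O(t\log k)$. It consists of a leading bit 0, the current position, an accumulating polynomial $g$, and the state of the current cell automaton. The last part is all zeros in an inactive slot.

Initially $j=0$ and $f=g=0$.

*Transitions.* Let $p=1/(kL)$. From $(j,f,\omega)$ the automaton emits a symbol with two independent parts.

The first part is a *data bit*. It is drawn from the cell automaton in an active slot, and is uniform in an inactive slot.

The second part is blank with probability $1-p$. Otherwise it is a probe $(\xi,\kappa,y)$, where $\xi\in X_{j+1}$ and $\kappa\in\{1,\dots,K\}$ are uniform, and

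$$y=\begin{cases}f(\xi)+\omega_\kappa&\text{with probability }1/4,\\ \text{a uniform element of }F&\text{with probability }3/4.\end{cases}\tag{2}$$

The position, the cell automaton, and $j$ then advance. At the end of an active cell, its decoded bit is added to the corresponding coordinate of $g$. After the $t$-th probe of a window, or after the last position of window $T$, the automaton enters the exit state. Otherwise, at the end of a window it sets $f:=g$, $g:=0$, and $j:=0$.

The state is a function of the position and the last $2L\le k^4$ symbols. So $M$ is a position-dependent Markov source of that order.

**Definition 4.1.** $\mathcal C(k,t,T)$ is the class of one-step $k^{-6}$-distinguishable APFAs with at most $k^3$ symbols, width at most $t^{8t}k^c$, and depth at most $k^4T$.

**Lemma 4.2.** *For every program and all keys, $M\in\mathcal C(k,t,T)$.*

*Proof.* The symbol ζ separates the exit state from all others. Consider two distinct triples $(j,f,\omega)$ and $(j',f',\omega')$. We choose $\xi\in X_{j+1}$ and κ as follows.

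- If $j\ne j'$, choose them arbitrarily. The second state never uses this ξ.
- If $j=j'$ and $f\ne f'$, choose ξ with $f(\xi)\ne f'(\xi)$, which is possible as $|X_{j+1}|=t$. Take $\kappa=1$.
- Otherwise choose κ with $\omega_\kappa\ne\omega'_\kappa$, and any ξ.

In each case the two probabilities of the probe $(\xi,\kappa,f(\xi)+\omega_\kappa)$ differ by at least $p/(4tK)$. One of the two symbols containing this probe shows at least half of that difference. Moreover $8tK/p=O(k^{5.5}\log^2k)\le k^6$.

Since $|F|<2t^2$, there are at most $2(1+t^2K|F|)\le k^3$ symbols. The width is at most $t|F|^{2t}k^c+1\le t^{8t}k^c$. The depth is $(T+1)L+1\le k^4T$. ∎

### 4.3. Forging a Sample

It is convenient to ignore stopping until the end. A *schedule* marks each position independently with probability $p$, and keeps the first $t$ marks of each window as probes. The $j$-th probe of a window receives uniform $\xi\in X_j$ and κ. Windows are independent, and

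$$\Pr[\text{a given window has at least }j\text{ probes}]\le(pL)^j=k^{-j}.\tag{3}$$

A *record* consists of a schedule, data bits for all positions, and values for all probes. Its *string* is obtained by cutting after the first position at which some window receives its $t$-th probe, if there is one, and appending ζ.

Fix the data of window $\ell$ and a position in it. For any $b\in\{0,1\}^k$, let $\omega(b)$ be the work string that would be held there if the slots $(\ell,h,b_h)$ were the active ones. The accumulator $g$ is a sum over $h$ of terms that each depend only on $b_h$. The cell state depends on a single $b_h$. Every function of one bit is affine, so **each bit of $\omega(b)$ is an affine function of $b$** over the two-element subfield of $F$.

An *ideal record* is drawn as follows.

1. Draw a schedule and independent uniform polynomials $u_{\ell,h}$.
2. Fill the active slot $(\ell,h,b^\ell_h)$ with an encoding of $u_{\ell,h}$, and fill the inactive slots with uniform bits.
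3. Put $f_\ell=\sum_hu_{\ell,h}$ and $f_{-1}=0$. Give the probes of window $\ell$ their values by rule (2), with $f=f_{\ell-1}$ and $\omega=\omega(b^\ell)$.

If the pads were computed from the decoded polynomials, the string of this record would have exactly the law $P^M$. Write $D=k^4T$. By Lemma 4.1,

$$\text{the string of an ideal record is within variation distance }2De^{-k/8}\text{ of }P^M.\tag{4}$$

The next algorithm fills *both* slots of every register with encodings. It never computes $b^1,\dots,b^T$.

**Algorithm Forge**

1. Draw a schedule.
2. For $\ell=T,T-1,\dots,0$ do:

   (a) If $\ell<T$, let instruction $\ell+1$ be $b_o:=\mathrm{NAND}(b_i,b_{i'})$. For each probe $(\xi,\kappa)$ of window $\ell+1$, draw uniform *guesses* $e,e'\in\{0,1\}$ and *multipliers* $\rho,\rho'\in F$. Let $\tilde b$ denote $b$ with coordinate $o$ replaced by $\mathrm{NAND}(e,e')$. With ω taken at the position of the probe, expand the affine function
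   $$\Phi(b)=\omega_\kappa(\tilde b)+\rho(b_i+e)+\rho'(b_{i'}+e')=\alpha_0+\sum_h\alpha_hb_h .$$

   (b) For each $h$, let $\delta_{\ell,h}$ be the polynomial of least degree with $\delta_{\ell,h}(\xi)=\alpha_h$ for each of these probes. It is zero if there are none.

   (c) For each $h$, draw a uniform polynomial $u^0_{\ell,h}$. Fill slot $(\ell,h,0)$ with an encoding of $u^0_{\ell,h}$, and slot $(\ell,h,1)$ with an encoding of $u^0_{\ell,h}+\delta_{\ell,h}$.

   (d) Give each of these probes the value $y=\alpha_0+\sum_hu^0_{\ell,h}(\xi)$.

3. Give the probes of window 0 their values by rule (2), with $f=0$ and $\omega=\omega(b^0)$.

The interpolation in (b) is possible because a window has at most $t$ probes, and their points ξ are distinct.

## 5. ANALYSIS OF THE CONSTRUCTION

**THEOREM 1.** *Let $2\le t=t(k)\le\sqrt k$ and $1\le T<k^{t-1}$, and assume $\mathrm H(t)$. Suppose that $\mathcal C(k,t,T)$ has learners of size $k^{O(t)}$ and parallel time Δ. Then for all large $k$ there is a deterministic circuit of size $k^{O(t)}$ and parallel time $\Delta+(t\log k)^{O(1)}$ that, given any $(k,T)$-program, computes its output.*

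### 5.1. Motivating Discussion

In a forged record the active slot of register $h$ in window $\ell$ encodes $u_{\ell,h}=u^0_{\ell,h}+b^\ell_h\delta_{\ell,h}$. Let $f_\ell$ be the sum of these polynomials, as before. For a probe of window $\ell+1$, step (b) gives

$$f_\ell(\xi)=\sum_hu^0_{\ell,h}(\xi)+\sum_h\alpha_hb^\ell_h .$$

Since the characteristic is two, the value assigned in step (d) is

$$y=f_\ell(\xi)+\Phi(b^\ell).\tag{5}$$

With probability $1/4$ the guesses equal $(b^\ell_i,b^\ell_{i'})$, and then $\Phi(b^\ell)=\omega_\kappa(b^{\ell+1})$. Otherwise a multiplier makes $\Phi(b^\ell)$ uniform. So each probe obeys rule (2), although the algorithm knows neither the pad nor the work string.

The guesses leave traces in the inactive slots. We show that these slots can be erased, from the first window to the last, without a small circuit noticing. We then use the learner's hypothesis to find out whether the very last slot is active.

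### 5.2. Properties of the Forged Sample

The first lemma turns the worst-case assumption into a distribution on keys. It is a standard minimax argument, given in the Appendix.

**Lemma 5.1.** *Assume $\mathrm H(t)$, and let $S=k^{O(t)}$. For large $k$ there is a distribution $\mathcal K$ on $\mathcal B_k$ with the following property. No circuit of size $S$ distinguishes, with advantage above $1/S$, a sample from a single source drawn from $\mathcal K$ and a uniform sample.*

All random choices of Forge can be made before the program is seen. In particular, we draw one string from each of $E_0$ and $E_1$ for every cell, and the bit to be encoded selects between them.

**Lemma 5.2.** *Fix the keys, and make the random choices for $k^{O(t)}$ runs of Forge. With probability at least $1-1/k$, the resulting records can be computed from the program by a circuit of size $k^{O(t)}$ and parallel time $(t\log k)^{O(1)}$.*

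*Proof.* One pass through step 2 runs cell automata, evaluates each Φ at zero and at the unit vectors, interpolates, and selects strings. This takes parallel time $(t\log k)^{O(1)}$.

Pass $\ell$ depends on pass $\ell+1$ only if window $\ell+1$ has a probe. By (3), λ given consecutive windows all have probes with probability at most $k^{-\lambda}$. For a suitable $\lambda=O(t)$, a union bound shows that with probability at least $1-1/k$ this happens nowhere in any record. Every chain of dependent passes then has length at most λ. ∎

**Lemma 5.3.** *Assume $\mathrm H(t)$. Let $C$ be a randomized circuit of size $k^{O(t)}$ that reads a list of records. Take $\mathcal K$ from Lemma 5.1 with $S=\max(|C|,kD)$. Draw the keys of all rows independently from $\mathcal K$, and use the same keys in every record. Then for every program, the probabilities that $C$ accepts independent forged records and independent ideal records differ by at most $1/k$.*

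*Proof.* For $0\le\ell\le T+1$, let $R_\ell$ be a forged record in which the inactive slots of the windows before $\ell$ are afterwards overwritten with uniform bits. Thus $R_0$ is a forged record. We first describe the law of $R_\ell$ for fixed keys.

The polynomial $\delta_{\ell,h}$ is determined before $u^0_{\ell,h}$ is drawn. We may therefore draw the active polynomials $u_{\ell,h}$ uniformly at the outset, independently of everything else, and define $u^0_{\ell,h}$ from them. Condition on these polynomials, the schedule, and the strings drawn in advance for the cells. This fixes all active slots, all pads, and all true work strings.

Now expose the guesses and multipliers window by window, from the last window to the first. Those of the windows after $\ell$ determine the data of windows $\ell,\dots,T$ and the probes of windows $\ell+1,\dots,T$.

When we come to a window $\ell'$ with $1\le\ell'\le\ell$, its original data, and hence its functions $\omega(\cdot)$, are already determined. By (5), its probe values are conditionally independent and obey rule (2). That conditional law involves only the pads and the true work strings. Among the data, the guesses and multipliers of window $\ell'$ influence only inactive slots of earlier windows, and these are overwritten.

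Hence the law of $R_\ell$ does not change if the probes of all windows up to and including $\ell$ are given their values by rule (2), with fresh coins. This description has two consequences. First, $R_{T+1}$ is an ideal record. Second, the key and the content of an inactive row of window $\ell$ affect no other part of $R_\ell$.

We pass from $R_\ell$ to $R_{\ell+1}$ by overwriting the inactive rows of window $\ell$ one at a time, in all records at once. Consider one such step. Before it, the row is drawn from its key in those records where its cell encodes 1, and it is uniform in the others. After it, the row is uniform in all records.

Fix the coins of $C$ and all randomness other than this key and the strings drawn from it. What remains of $C$ is a circuit of size at most $S$, reading either a sample from a source drawn from $\mathcal K$ or a uniform sample. So the step changes the acceptance probability by at most $1/S$. There are at most $D$ steps in total, and $D/S\le1/k$. ∎

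### 5.3. Proof of Theorem 1

The last slot, $(T,k,1)$, is active exactly when the program outputs 1. Let $\Lambda=rk^2$ be its length.

Call a string of $M$ *regular* if no window has $t$ probes and the last slot has none. By (3) this has probability at least $1-2/k$. Write a regular string as $x=x'z\zeta$, where $z$ is the content of the last slot. Let $\pi(x')$ be the probability of a regular string that begins with $x'$. Then

$$P^M(x'z\zeta)=\pi(x')E(z),$$

where $E$ is the law of the last slot. Put $\theta(x')=k2^{-\Lambda}\pi(x')$. Let $\tilde x=x'\tilde z\zeta$, where $\tilde z$ is a fresh uniform string of Λ bits.

**Lemma 5.4.** *Let $x$ be drawn from $M$.*

1. *If the program outputs 1, then with probability at least $15/16-o(1)$ the string $x$ is regular and $P^M(x)\ge\theta(x')$.*
2. *For every $H\ge0$ with $\sum H\le1$, the probability that $x$ is regular and $H(\tilde x)\ge\theta(x')/2$ is at most $2/k$.*

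*Proof.* For (1), the ratio $E(z)/2^{-\Lambda}$ is the product, over the $r$ cells of the slot, of the factors $(E_0+E_1)/(2E_0)$. Each factor is at least $1/2$. With probability $1-2^{-r}\ge15/16$, some cell encodes 1.

On the event $E_1<2^rkE_0$ we have $E_1\le2^rk\min(E_0,E_1)$. By Lemma 4.1 this event has probability at most $2^{r+1}ke^{-k/8}=o(1)$ under $E_1$. Outside it, the factor of that cell is at least $2^{r-1}k$, so the product is at least $k$.

For (2), Markov's inequality bounds the probability by

$$\sum_{x'}\pi(x')\sum_{\tilde z}2^{-\Lambda}\,\frac{2H(x'\tilde z\zeta)}{\theta(x')}\le\frac2k.\qquad∎$$

*Proof of Theorem 1.* Let the learner use $m$ sample strings. Define a circuit $C$ on $m+1$ records as follows. It converts the records to strings, and uses the first $m$ as the sample and the last as $x$. It accepts if $x$ is regular and $H(x)>H(\tilde x)$. The two values are computed side by side, with the same sample and the same coins. So $C$ has size $k^{O(t)}$ and parallel time $\Delta+(t\log k)^{O(1)}$.

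Suppose first that the strings are drawn from $M$, with any keys.

- If the program outputs 0, then given $x'$ the strings $z$ and $\tilde z$ are independent and uniform. By symmetry $C$ accepts with probability at most $1/2$.
- If it outputs 1, then (1) applies by Lemma 4.2. Together with Lemma 5.4 it shows that $H(x)\ge\theta(x')/2>H(\tilde x)$ with probability at least $3/4-1/16-o(1)=11/16-o(1)$.

By (4), these bounds change by $o(1)$ if we use ideal records. By Lemma 5.3, they change by a further $1/k$ if we use forged records with random keys. We reject outright when the event of Lemma 5.2 fails, which costs another $1/k$.

We now have a distribution on deterministic circuits of the required size and parallel time. The input is the program, and the keys and all random choices are built in. For every program, the acceptance probability is below $0.55$ if the output is 0, and above $0.65$ if it is 1.

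We finish as in [1]. There are at most $2^kk^{3T}$ programs. Take $O(k+T\log k)$ independent circuits, and accept if more than a $0.6$ fraction of them do. By Hoeffding's inequality and a union bound, some choice of these circuits is correct on all programs. ∎

## 6. A STATISTICAL QUERY VERSION OF THE RESULT

### 6.1. A Model with Rounds

A *statistical query* [11] is a function φ from strings to $[0,1]$. A *valid* answer is any number within a given *tolerance* ν of the mean of φ under $P^M$. In one *round*, the learner submits a list of queries and then receives all the answers.

The learner may be randomized, and its computation is unrestricted. It must output $H\ge0$ with $\sum H\le1$ that satisfies (1), however the valid answers are chosen. For example, a Baum–Welch iteration computes averages over the data, and so corresponds to one round.

### 6.2. A Lower Bound on the Number of Rounds

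**THEOREM 2.** *Let $\Gamma=\{0,\tfrac12,1\}$, let $k$ be large, and let $2\le t\le\sqrt k$ and $1\le T<k^{t-1}$. Every learner for $\mathcal C(k,t,T)$ that makes at most $2^{k/10}$ queries of tolerance $\nu\ge2^{-k/10}$ uses more than $T/k$ rounds.*

*Proof.* Fix a program with output 1. For each row choose an independent uniform $s\in\{0,1\}^{k-1}$. The key of the row generates $(a,\langle a,s\rangle\bmod2)$ with $a$ uniform. This source belongs to $\mathcal B_k$. We regard queries as functions of records.

For $\ell+k\le T$, define a number $A_\ell(\varphi)$ as follows. Draw an ideal record, and let $\ell^*$ be the first window without a probe among $\ell,\dots,\ell+k-1$. Overwrite all data bits and probe values from window $\ell^*$ on with uniform ones, and evaluate φ. If there is no such window, use the value 0. Let $A_\ell(\varphi)$ be the expectation. It depends only on the keys of the windows before $\ell+k$.

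*Claim.* Fix φ and the keys of the windows before $\ell$. Over the remaining keys, $A_\ell(\varphi)$ fails to be a valid answer with probability at most $2D2^{-k/2}/\nu$.

To prove the claim, condition on a schedule for which $\ell^*$ exists. We overwrite the windows $i=\ell^*,\dots,T$ in order. We maintain that on reaching window $i$, its probe values have already been overwritten. This holds vacuously for $i=\ell^*$.

Overwrite the active rows of window $i$ one at a time. The key $s$ of such a row, and its content, affect no other part of the record. So the mean of φ changes by

$$\mathbb E_a\,\psi(a,\langle a,s\rangle)-\mathbb E_a\frac{\psi(a,0)+\psi(a,1)}2=\mathbb E_a\Big[(-1)^{\langle a,s\rangle}\,\frac{\psi(a,0)-\psi(a,1)}2\Big]$$

for some function ψ with values in $[0,1]$ that does not depend on $s$. By Parseval's identity, the mean square of this quantity over $s$ is at most $2^{-k}$. Its mean absolute value is therefore at most $2^{-k/2}$.

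Once all active rows of window $i$ are overwritten, the uniform polynomial $f_i$ enters the record only through the probes of window $i+1$. They use its values at no more than $t$ distinct points, and these values are independent and uniform. Overwriting those probe values therefore changes nothing, and we may go on to window $i+1$.

Summing over rows and averaging over schedules, the total change has mean absolute value at most $D2^{-k/2}$. Two further errors are bounded for all keys: $k^{-k}$ for the absence of $\ell^*$, by (3), and $2De^{-k/8}$, by (4). Their sum is below $\nu/2$. Markov's inequality now gives the claim.

Suppose that a learner uses at most $T/k$ rounds. Number them from 0, and answer the queries of round $n$ by $A_{nk}$. By induction, the queries of round $n$ depend only on the coins and on the keys of the windows before $nk$. By the claim, all answers are valid except with probability $2^{k/10}\cdot2D2^{-k/2}/\nu=o(1)$. Hence, except with probability $o(1)$, this run coincides with a run against a valid oracle, namely the one that replaces each invalid answer by the exact mean.

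In our run, $H$ does not depend on the keys of window $T$. Fix the coins and all keys outside the last slot. This fixes $H$, π, and θ. Averaged over the remaining keys, the content $z$ of the last slot is within variation distance $rk2^{1-k}$ of uniform, since $\langle a,s\rangle$ is unbiased when $a\ne0$.

By Lemma 5.4(2), the event that $x$ is regular and $H(x)\ge\theta(x')/2$ thus has probability $o(1)$. By Lemma 5.4(1), the event in (1) has probability at most $1/16+o(1)$ on average over the keys. So the learner fails for some keys. ∎

## 7. APPLICATIONS

### 7.1. Parallel Time

Let SC be the class of languages decidable simultaneously in polynomial time and polylogarithmic space. Let NC/poly be the class of languages with circuits of polynomial size and polylogarithmic parallel time.

**Corollary 7.1.** *Assume* H, *and consider learners of size $\mathrm{poly}(N)$.*

1. *The μ-distinguishable APFAs have such a learner with parallel time $\mathrm{polylog}\,N$ if and only if* P ⊆ NC/poly. *For each $\varepsilon>0$, the same is true of the one-step distinguishable APFAs with $w,|\Sigma|,1/\mu\le D^\varepsilon$.*
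2. *Suppose there is a learner with parallel time $(w|\Sigma|/\mu)^{O(1)}D^{1-\varepsilon}$, where $0<\varepsilon\le1$. Then there is a constant $C$ such that, for every polynomial $T=T(k)$, all $(k,T)$-programs can be evaluated in polynomial size and parallel time $k^CT^{1-\varepsilon}$ for large $k$.*
3. *Under the subexponential version of* H, *a learner with parallel time polynomial in $|\Sigma|$, $1/\mu$, and $\log N$ implies* SC ⊆ NC/poly.

*Proof.* (1) If P ⊆ NC/poly, then the polynomial-time algorithm of [17], followed by evaluation of its hypothesis, has circuits of the required kind. Conversely, take a large constant $t$ and $T=k^{t-1}-1$. Then $\mathcal C(k,t,T)$ obeys the stated restriction. A NAND circuit with fewer than $k$ inputs and gates is a $(k,T)$-program, after padding with instructions that write to a spare register. Apply Theorem 1.

(2) For constant $t$ and large $k$, the class $\mathcal C(k,t,T)$ has $w|\Sigma|/\mu\le k^{c+10}$ and $D=k^4T$. These exponents do not depend on $t$. Apply Theorem 1.

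(3) An SC computation on an input of length $n$ is a program with polylogarithmically many registers and $n^{O(1)}$ instructions. The registers hold the configuration, and each step of the machine scans all input positions. An input bit enters the program as a choice between two constant registers.

Take $k=\lceil\log^{C_1}n\rceil$ and $t=\lceil C_2\log n/\log k\rceil$ for large constants $C_1,C_2$. Then $t\le\sqrt k$, $T<k^{t-1}$, and $k^{O(t)}=n^{O(1)}$. The subexponential assumption gives $\mathrm H(t)$. The learner has parallel time $\mathrm{poly}(k)$ on $\mathcal C(k,t,T)$, and Theorem 1 applies. ∎

The conclusion of (2) would give a polynomial speedup for long chains of modular squarings, contrary to the conjecture behind the time-lock puzzle of Rivest, Shamir, and Wagner [16]. Under that conjecture and Assumption H, the exponent of $D$ in Lemma 3.1 is optimal.

### 7.2. Rounds versus Cost

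In Theorem 2 we have $\mu=k^{-6}$ and $T/k=D/k^5\ge\mu D$. Fix $0<\varepsilon\le1$, and take $t=\lfloor k^{\varepsilon/10}\rfloor$ and $T=k^{t-1}-1$. For large $k$, the width is then at most $D^\varepsilon$, we have $k\le(\log_2D)^{10/\varepsilon}$, and $2^{k/10}\ge D^{\log D}$. This gives the following.

**Corollary 7.2.** *For every $\varepsilon>0$ and infinitely many $D$, there is a family of one-step μ-distinguishable APFAs of depth at most $D$ and width at most $D^\varepsilon$ with the following properties. The alphabet size, $1/\mu$, and the Markov order are $\mathrm{polylog}\,D$. Learning the family takes $D/\mathrm{polylog}\,D$ rounds, even with $D^{\log D}$ statistical queries of tolerance $D^{-\log D}$.*

Measure the cost of a learner by the larger of its number of queries and its inverse tolerance. For this family, Lemma 3.1 gives polynomial cost with $D$ rounds. By Theorem 2 and Lemma 3.2, the least possible cost is $\exp(\mu^{-\Theta(1)})$ for every number of rounds from 1 to $\mu D$.

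## 8. DIRECTIONS FOR FURTHER RESEARCH

The cost of learning in few rounds has exponent between $\mu^{-1/6}$ and $\mu^{-2}$, up to logarithmic factors. We have not tried to optimize the lower bound, and the true power of μ is open. We also do not know whether constant μ allows fast parallel learning at polynomial cost when the alphabet is large or the distinguishing strings are long.

Theorem 1 uses the probabilities that the hypothesis reports. It does not cover hypotheses that can only generate strings. Finally, Assumption H concerns the hardness of *testing* general APFAs. It would be interesting to reach the same conclusion from the hardness of *learning* them.

## APPENDIX: PROOFS OF TECHNICAL LEMMAS

*Proof of Lemma 3.1.* We use state merging as in [17], with a fresh sample in each stage as in [8]. Let $m$ be a sufficiently large power of $N$. We maintain a leveled graph in which all strings reaching a node lead to the same state of $M$, and distinct nodes of a level represent distinct states.

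In each stage, route $m$ fresh strings through the graph. For a node $v$ of the last level and a symbol σ, call $(v,\sigma)$ *heavy* if at least $\sqrt m$ strings reach $v$ and continue with σ. Discard the other pairs. Give each heavy pair its empirical conditional probability. Heavy pairs with $\sigma=\zeta$ lead to the final state.

The suffixes following any other heavy pair are independent draws from a single state. The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that an empirical distribution function based on $n$ draws errs by more than β somewhere with probability at most $2e^{-2n\beta^2}$. Strings with a given prefix form an interval in lexicographic order. So with high probability all empirical prefix probabilities are accurate to within $\mu/5$.

Two pairs then lead to the same state exactly when all their empirical prefix probabilities differ by less than $\mu/2$. Create one node for each class of this relation. Only prefixes that occur in the sample need to be compared, so a stage takes polylogarithmic parallel time.

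By Chernoff bounds, with probability at least $0.99$ all stages are correct in this sense and the following also hold. Every discarded pair has probability at most $2/\sqrt m$. Every retained edge probability is at least $1-1/(2D)$ times its true value. A new string then leaves the graph with probability at most $2wD(|\Sigma|+1)/\sqrt m\le0.01$. If it stays in the graph, then $H(x)\ge P^M(x)/2$.

In the one-step case, a stage only needs the probabilities of reaching $v$ and continuing with at most two given symbols. One round of queries of tolerance $1/m$ supplies them. ∎

*Proof of Lemma 3.2.* Pad all strings to length $D$ with copies of ζ, and let $h=\lceil2\mu^{-2}\ln(80wD)\rceil$. The *context* of a position is the block $z$ of the preceding $h$ symbols, or the whole prefix if that is shorter.

A short context, or one containing ζ, determines the state. For any other context, let $\hat q$ maximize $P^M_{\hat q}(z)$ among the states possible where $z$ begins, and guess that the current state is $\tau(\hat q,z)$. If the true state at the beginning of $z$ is $q$, the guess is wrong with probability at most

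$$\sum_{q'}\ \sum_{z:\,\tau(q,z)\ne\tau(q',z)}\sqrt{P^M_q(z)\,P^M_{q'}(z)}\ \le\ w\,e^{-h\mu^2/2}\ \le\ \frac1{80D}.$$

Here we used that the two runs are in distinct states at every step. For distinct states $q_1,q_2$, the next-symbol laws are at variation distance at least μ, so $\sum_\sigma\sqrt{\gamma(q_1,\sigma)\gamma(q_2,\sigma)}\le\sqrt{1-\mu^2}$.

Thus the law of the next symbol given the whole past is within expected distance $1/(80D)$ of a function of the context. By convexity and the triangle inequality, it is within expected distance $1/(40D)$ of the law given the context.

Query the probability of every context followed by a symbol, at every position, with tolerance $\nu=1/(40D(|\Sigma|+1)^{h+1})$. Replace negative answers by zero and normalize, arbitrarily if all are zero. This adds expected error at most $1/(40D)$ per position. Summing over positions, the resulting Markov model is within variation distance $1/20$ of $P^M$. All the queries can be answered in parallel from a sample of size $\mathrm{poly}(1/\nu)$. ∎

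*Proof of Lemma 4.1.* For each row choose an event whose probability under its key exceeds its uniform probability by at least $1/2$. The expected numbers of these events under $E_1$ and $E_0$ differ by at least $k/2$. By Hoeffding's inequality, thresholding at the midpoint errs with probability at most $e^{-k/8}$ under either law. The sum $\sum_z\min(E_0(z),E_1(z))$ is the least total error of any test, which proves the first claim.

After a prefix $z$, the cell automaton stores the state of the current row's key and the prefix probability $E_1(z)$. It uses one extra state per position for the case $E_1(z)=0$. The number $E_1(z)$ is a product of at most $k^2$ elements of Γ. So the width is at most $k(k^2+1)^{|\Gamma|}+1\le k^c$.

The probability that the next bit is σ equals

$$\frac{E_0(z\sigma)+E_1(z\sigma)}{E_0(z)+E_1(z)}.$$

Both this probability and the next state are determined by the position, the stored information, and σ. After the last bit, the stored value $E_1(z)$ determines the decoded bit. ∎

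*Proof of Lemma 5.1.* Suppose that no such $\mathcal K$ exists. Then for every distribution on $\mathcal B_k$, some circuit of size at most $S+1$ accepts its samples with probability at least $1/S$ above that for uniform samples. (The extra gate allows for negation.) There are finitely many sources and circuits. By the minimax theorem, a single distribution on circuits has advantage at least $1/S$ against every source in $\mathcal B_k$. Let $p_0$ be its mean acceptance probability on uniform samples.

Draw $J=S^2k^3$ circuits independently from this distribution, and run them on disjoint samples. Accept if the accepting fraction exceeds $p_0+1/(2S)$. For each source, including the uniform one, Hoeffding's inequality bounds the error by $e^{-k^3/2}$ on average over the draw.

The set $\mathcal B_k$ defines only $2^{O(k^2\log k)}$ distributions. Hence for some draw the errors for all sources sum to less than $1/3$. That draw is a tester of size $k^{O(t)}$, which $\mathrm H(t)$ excludes for large $k$. ∎
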